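\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}

\begin{document}
\title{Generalized rank weights: the gap patterns that can repeat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix an extension $\mathbb F_{q^m}/\mathbb F_q$ with $m\geq 2$, and consider $\mathbb F_{q^m}$-linear codes of arbitrary length. Their generalized rank weights increase strictly and, as Ducoat showed, obey Wei's duality. We ask which finite blocks of differences between consecutive weights can appear twice, without overlap, in the same code. We answer by an explicit numerical criterion, valid for every $q$ and $m$ and independent of $q$. A block that can appear twice can appear arbitrarily often. We also deduce that the weights of every code satisfy an approximate convexity inequality.
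\end{abstract}

\section{Introduction}

Throughout, $K=\mathbb F_q$ and $L=\mathbb F_{q^m}$, with $m\geq2$. For a $K$-vector space $E$, we write $E_L=L\otimes_K E$. A code with parameters $(n,k)$ is a $k$-dimensional $L$-subspace $C\subset E_L$, where the length $n$ is the dimension of $E$. For a $K$-subspace $V\subset E$, we set $C_V=C\cap V_L$. The generalized rank weights of $C$ are
$$\M_r(C)=\min\{\dim V\mid V\subset E,\ \dim C_V\geq r\},\qquad 0\leq r\leq k.$$
They go back to Oggier and Sboui \cite{OS} and to Kurihara, Matsumoto and Uyematsu \cite{KMU}, who followed Wei's work \cite{Wei} on the Hamming metric. They increase strictly \cite{KMU}. We call the differences $\M_r(C)-\M_{r-1}(C)$ the \emph{gaps} of $C$. They lie between $1$ and $m$.

In \cite{Duc}, Ducoat proved Wei's duality for these weights. He also gave an inequality between two consecutive weights, and remarked that the analogue of the Griesmer bound adds nothing to the Singleton bound. This leads us to ask what the true restrictions on neighbouring weights are, when the extension is fixed and the length is free.

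Gorla, Lorenzo Garc\'ia, Mart\'inez-Pe\~nas and Salizzoni \cite{GLMS} determined the weight sequences of Hamming-metric codes over large fields, and of $\mathbb F_q$-linear codes of $m\times n$ matrices with $n\leq m$. For $L$-linear codes with $n>m$, bounds on a single weight are given in \cite{MP1,MNT} and, in the language of evasive subspaces, in \cite{BCMT}. Recently, Giannoni and Neri \cite{GN} and Giannoni \cite{Gia} showed that bounds of this kind are attained in large dimension, under arithmetic conditions on the parameters. Their constructions control a bounded number of weights at the ends of the sequence. A description of all complete sequences would include delicate existence problems in small dimension. For instance, a scattered subspace of dimension $7$ in $\mathbb F_{q^5}^3$, as constructed in \cite{BCMT} for certain $q$, amounts to a code of dimension $3$ with $\M_2=6$ and $\M_3=7$. We show that the local question has a complete answer if one asks for patterns that repeat.

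\begin{defn}
A block is a sequence $w=(a_1,\dots,a_T)$ of $T\geq1$ positive integers. We set $s_i=a_1+\dots+a_i$ and $s_0=0$. The block occurs in $C$ at position $r$, where $0\leq r\leq k-T$, if $\M_{r+i}(C)-\M_r(C)=s_i$ for $0\leq i\leq T$. Occurrences at $r<r'$ are disjoint if $r+T\leq r'$.
\end{defn}

The answer involves the permutation $g(x)=m-m/x$ of $\mathbb Q\cup\{\infty\}$ and the sets
$$I=\{x\in\mathbb Q\mid x^2-mx+m\leq0\},\qquad \Omega=\{g^j(1)\mid j\in\mathbb Z\}\setminus\{0,\infty\},\qquad \Sigma=I\sqcup\Omega.$$
The set $I$ is empty for $m\leq3$ and equals $\{2\}$ for $m=4$. For $m\geq5$, it consists of the rational points of an interval with irrational ends. We put
$$\mu^+=m-\frac m\mu,\quad \mu^-=\frac m{m-\mu}\quad\text{if }\mu\in I,\qquad\qquad \mu^+=\mu^-=\mu\quad\text{if }\mu\in\Omega.$$
Given a block and $\mu\in\Sigma$, consider the inequalities
\begin{equation}\label{main}
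\mu^-(j-i)-1\ \leq\ s_j-s_i\ \leq\ \mu^+(j-i)+1\qquad(0\leq i<j\leq T).
\end{equation}
We call $i$ \emph{steep} if equality holds on the right for some $j>i$. We call $j$ \emph{flat} if equality holds on the left for some $i<j$.

\begin{thm}\label{t1}
For every $q$, every $m\geq2$ and every block $w$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some code has two disjoint occurrences of $w$.
\item[(ii)] There are codes with arbitrarily many pairwise disjoint occurrences of $w$.
\item[(iii)] Either (\ref{main}) holds with strict inequalities for some $\mu\in\Omega$, or (\ref{main}) holds for some $\mu\in I$ and every index that is both steep and flat minimizes $s_i-\mu i$ on $\{0,\dots,T\}$.
\end{enumerate}
\end{thm}

In particular, the answer does not depend on $q$. A block that fails (iii) occurs at most $T$ times in any code. Hence (iii) holds for the blocks of length $T$ at all but at most $Tm^T$ positions of any code, however long. We do not determine which of the remaining blocks can occur once.

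For example, let $m=5$. The block $(1,4,1)$ repeats, with $\mu=5/2$, $\mu^+=3$ and $\mu^-=2$. So does $(4,3,\dots,3,2,\dots,2,1)$, for any numbers of $3$'s and $2$'s. The block $(1,4,4)$ occurs in a direct sum of three one-dimensional codes, but it satisfies (\ref{main}) for no $\mu$. The block $(1,4,2,1)$ satisfies (\ref{main}) only for $\mu=5/2$, and it is excluded by the condition on the index $1$.

In Section II, we combine the duality of \cite{Duc} with a second one, and find where $\Sigma$ comes from. We prove (i)$\Rightarrow$(iii) in Section III and (iii)$\Rightarrow$(ii) in Section IV; the implication (ii)$\Rightarrow$(i) is trivial. We end with an inequality that holds for every code (Corollary \ref{conv}).

Several tools are borrowed, although we prove what we use. Codes are representations of a species in the sense of Dlab and Ringel \cite{DR}. From that point of view, $\Omega$ and $I$ are the slopes of real and imaginary roots, the two dualities play the role of reflection functors, and the last step of Section IV is a case of the Auslander--Reiten formula. Slopes and semistability for Hamming-metric codes were studied by Randriambololona \cite{Ran}. Bounding weights by mapping a small extremal object into the given one is the idea of \cite[Theorem 4.8]{BCMT}. Counting arguments for evasive subspaces appear in \cite{GRSZ,GN,Gia}, and our use of higher moments follows the method familiar from Cohen--Lenstra statistics (see \cite{SW}).

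\section{General properties: dualities and slopes}

The support of a subcode $D\subset C$ is the smallest $V\subset E$ with $D\subset V_L$. It equals $\Tr(D)$, where $\Tr:E_L\to E$ is induced by the trace of $L/K$ (see \cite{JP}). Its dimension is the weight $\wt(D)$, and $\M_r(C)$ is the least weight of an $r$-dimensional subcode. We say that $V$ is \emph{optimal for $r$} if $\dim V=\M_r(C)$ and $\dim C_V\geq r$. In that case $\dim C_V=r$, by monotonicity.

We regard $C_V$ as a code of length $\dim V$. The \emph{quotient} $C/V$ is the image of $C$ in $(E/V)_L$. The next lemma is standard (compare \cite{MP2}).

\begin{lem}\label{ext}
Let $V\subset E$ and $u=\dim C_V$. Then
$$\M_{u+t}(C)\leq\dim V+\M_t(C/V),\qquad \M_r(C)\geq\min_{i+j=r}\big(\M_i(C_V)+\M_j(C/V)\big).$$
For a direct sum, $\M_r(C'\oplus C'')=\min_{i+j=r}(\M_i(C')+\M_j(C''))$.
\end{lem}

\begin{proof}
For the first inequality, take the preimage of an optimal subspace of $E/V$. If a subcode $D$ has support $W$, then $D\cap V_L$ is supported in $W\cap V$, and the image of $D$ is supported in $(W+V)/V$. This gives the second inequality. In a direct sum, it is attained by sums of subcodes.
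\end{proof}

The first duality is the usual one. The computation behind Ducoat's theorem \cite{Duc} is
\begin{equation}\label{wei}
\dim (C^\perp)_{V^\perp}=n-k-\dim V+\dim C_V .
\end{equation}
The second is the ordinary duality of \cite[Section 3.1]{BCMT}, written for codes. Let $\mathcal N$ be the kernel of $\Tr:C\to E$. We define $C^\vee$ as the image of the restriction map
$$\Hom_L(C,L)\longrightarrow\Hom_K(\mathcal N,L)=(\mathcal N^*)_L,$$
where $\mathcal N^*$ is the $K$-dual of $\mathcal N$. This code has length $mk-\M_k(C)$.

\begin{lem}\label{trace}
Let $k'=\dim C^\vee$. The first $k'$ gaps of $C$ are smaller than $m$, the others equal $m$, and
$$\M_j(C^\vee)=mj-\M_{k'}(C)+\M_{k'-j}(C)\qquad(0\leq j\leq k').$$
\end{lem}

\begin{proof}
Let $D\subset C$ have dimension $k-j$. Its annihilator in $\Hom_L(C,L)$ has dimension $j$, and the image of this annihilator in $C^\vee$ has weight
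$$\dim\mathcal N-\dim(\mathcal N\cap D)=mj-\M_k(C)+\wt(D).$$
The restriction map has a kernel of dimension $z=k-k'$. Minimizing over $D$ therefore gives
$$\M_{\max(j-z,0)}(C^\vee)=mj-\M_k(C)+\M_{k-j}(C).$$
The lemma follows from this identity and from monotonicity for $C^\vee$.
\end{proof}

Let $Z\subset F_L$ and $C\subset E_L$ be nonzero codes with parameters $(d,r)$ and $(n,k)$. Extending scalars and restricting to $Z$ gives a $K$-linear map
$$\delta_{Z,C}:\Hom_K(F,E)\longrightarrow\Hom_L(Z,E_L/C).$$
Its kernel $\Hom(Z,C)$ consists of the \emph{morphisms}, that is, the maps sending $Z$ into $C$. The $K$-dimension of its source minus that of its target is
\begin{equation}\label{euler}
dn-mr(n-k)=rn\left(\frac dr-g\Big(\frac nk\Big)\right).
\end{equation}

\begin{defn}
The slope of a nonzero code with parameters $(n,k)$ is $n/k$. The code is semistable if $\M_r\geq rn/k$ for all $r$, and stable if moreover this inequality is strict for $0<r<k$. It is straight if $\M_r=\lceil rn/k\rceil$ for all $r$.
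\end{defn}

Thus $C$ is semistable if and only if $\dim C_V\leq (k/n)\dim V$ for all $V$, and its slope then lies in $[1,m]$. It is straight if and only if, for each $d$, the maximum of $\dim C_V$ over $\dim V=d$ is $\lfloor dk/n\rfloor$.

Put $\omega(x)=x/(x-1)$ and $\tau(x)=m-x$. Direct computation shows that $\tau g\tau=g^{-1}$ and $\omega=\tau g^2$, and that $g$, $\omega$ and $\tau$ permute $I$. For rational $x>0$, we have $g(x)\geq x$ exactly when $x\in I$.

\begin{prop}\label{slopes}
The slope of every semistable code belongs to $\Sigma$. For every $\nu\in\Sigma$, there are straight codes of slope $\nu$ and of arbitrarily large dimension.
\end{prop}

\begin{proof}
Let $C$ be semistable (resp.\ straight) of slope $x$. If $x\neq1$, then by (\ref{wei}) so is $C^\perp$, with parameters $(n,n-k)$ and slope $\omega(x)$. If $x\neq m$, the last gap of $C$ is at most $x<m$. By Lemma \ref{trace}, $C^\vee$ is then semistable (resp.\ straight), with parameters $(mk-n,k)$ and slope $\tau(x)$. By Lemma \ref{ext}, a direct sum of straight codes of equal slope is straight, so one straight code of each slope suffices.

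Let $x_j=g^j(\infty)$. Then $x_{-2}=1$, $x_{-1}=0$, $x_1=m$, and
$$\tau(x_j)=x_{-j},\qquad\omega(x_j)=x_{-j-2}.$$
So $\omega$ permutes $\Omega\setminus\{1\}$ and $\tau$ permutes $\Omega\setminus\{m\}$. If $x_j\in\Omega\setminus\{1,m\}$, one of these two involutions decreases $|2j+1|$. Every element of $\Omega$ is therefore reached from $1$ or $m$ by the two dualities. A word of length and weight $a\leq m$ spans a straight code of slope $a$. This settles existence for $\nu\in\Omega$.

Now let $(n,k)$ be either the parameters of a semistable code of slope outside $\Omega$, or positive integers with $n/k\in I$. In both cases, $(n,n-k)$ and $(mk-n,k)$ are pairs of the same kind. One of them has a smaller sum, unless $2\leq n/k\leq m/2$. In the latter case $n/k\in[2,m-2]$, and so $n/k\in I$. By descent, the first assertion follows, and it remains to construct a straight code with parameters $(n,k)$ for each reduced fraction $n/k\in[2,m-2]$.

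We use induction on $k$, the case $k=1$ being done. For $k>1$, let $n'/k'<n''/k''$ be the Farey parents of $n/k$. They lie in $[2,m-2]$ and satisfy
$$n=n'+n'',\qquad k=k'+k'',\qquad n''k'-n'k''=1.$$
Let $C'\subset E'_L$ and $C''\subset E''_L$ be straight codes with these parameters. As is done for vector bundles on curves, we take a nonsplit extension. Since $n'/k'<n''/k''\leq g(n''/k'')$, formula (\ref{euler}) gives an $L$-linear map $\varphi:C'\to E''_L$ whose class modulo $C''$ is outside the image of $\delta_{C',C''}$. Set
$$C=\{(c''+\varphi(c'),c')\mid c'\in C',\ c''\in C''\}\subset(E''\oplus E')_L.$$

Let $V$ be a subspace, with $d=\dim V$ and $r=\dim C_V$. Let $d''$ and $r''$ be the same numbers for $V\cap E''$, and put $d'=d-d''$, $r'=r-r''$. Then $k''d''\geq n''r''$ and $k'd'\geq n'r'$. The first inequality gives $kd''-nr''\geq1$, unless $d''=r''=0$. The second, with the identity
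$$k'(kd'-nr')=k(k'd'-n'r')-r',$$
gives $kd'-nr'\geq0$, unless $(d',r')=(n',k')$, in which case $kd'-nr'=-1$. So $kd<nr$ would force $d''=0$ and $(d',r')=(n',k')$. Then $V$ would be the graph of a map $f:E'\to E''$ such that $\delta_{C',C''}(f)$ is the class of $\varphi$, which is excluded. Hence $C$ is semistable.

Finally, $\M_r(C)\leq\lceil rn''/k''\rceil$ for $r\leq k''$, and $\M_r(C)\leq\lceil n''+(r-k'')n'/k'\rceil$ for $r\geq k''$ by Lemma \ref{ext}. Both bounds are at most $\lceil(rn+1)/k\rceil$, which equals $\lceil rn/k\rceil$ for $0<r<k$. So $C$ is straight.
\end{proof}

Straight codes now serve to bound the weights of other codes.

\begin{lem}\label{single}
Let $x\geq1$ be rational. Suppose that the length of every quotient of $C$ is at most $x$ times its dimension, and let $0\leq t\leq k$.
\begin{enumerate}
\item If $\nu\in\Sigma$ and $g(x)<\nu$, then $\M_t(C)\leq\lceil\nu t\rceil$.
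\item If $x\in\Sigma$, then $\M_t(C)\leq x^+t+1$, and the inequality is strict if $x\in\Omega$.
\end{enumerate}
The hypothesis holds in particular when $C$ is semistable of slope $x$.
\end{lem}

\begin{proof}
1) We use induction on $t$, the case $t=0$ being trivial. In a large straight code of slope $\nu$, take a subcode $Z$ of dimension $t$ whose support $F$ has dimension $\lceil\nu t\rceil$. Viewed in $F_L$, it has slope at least $\nu>g(n/k)$. By (\ref{euler}), there is a nonzero morphism $f$ from $Z$ to $C$.

Let $j=\dim Z_{\ker f}$. Then $j<t$ and $\dim\ker f\geq\lceil\nu j\rceil$. So $V=f(F)$ satisfies
$$\dim V\leq\lceil\nu t\rceil-\lceil\nu j\rceil,\qquad u:=\dim C_V\geq t-j.$$
If $u\geq t$, we are done. Otherwise $0<t-u\leq j$. The code $C/V$ inherits the hypothesis, so $\M_{t-u}(C/V)\leq\lceil\nu j\rceil$, and Lemma \ref{ext} concludes.

2) If $x\in\Omega$, take $\nu=x$. If $x\in I$, let $\nu\in\Sigma$ decrease to $x^+\in I$. This is possible for $m\geq5$ because the ends of the interval are irrational. For $m=4$, use the numbers $g^j(4)=2+2/(j+1)$, $j\geq0$.
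\end{proof}

\section{Restrictions on the gaps: proof of (i)$\Rightarrow$(iii)}

We say that an index is \emph{$\mu$-minimal} for $C$ if it minimizes $\M_r(C)-\mu r$ on $\{0,\dots,k\}$. Note that $(m-\mu)^+=m-\mu^-$ for $\mu\in\Sigma\setminus\{m\}$.

\begin{prop}\label{local}
Let $C$ be a nonzero code and let $0\leq r\leq k$. There is $\mu\in\Sigma$ such that
\begin{align*}
\M_j(C)-\M_i(C)&\leq\mu^+(j-i)+1&&\text{for }0\leq i<j\leq r,\\
\M_j(C)-\M_i(C)&\geq\mu^-(j-i)-1&&\text{for }r\leq i<j\leq k,
\end{align*}
and these inequalities are strict if $\mu\in\Omega$.
\end{prop}

\begin{proof}
In the lower convex hull of the points $(i,\M_i(C))$, choose an edge whose ends $p'<p$ satisfy $p'\leq r\leq p$. Let $\mu$ be its slope, so that $p'$ and $p$ are $\mu$-minimal. The function $e(V)=\dim V-\mu\dim C_V$ satisfies
$$e(U+V)+e(U\cap V)\leq e(U)+e(V).$$
Let $W'$ and $W$ be optimal for $p'$ and $p$. They minimize $e$, hence so does $W+W'$. It follows that the nonzero code $C_{W+W'}/W'$ is semistable of slope $\mu$. By Proposition \ref{slopes}, $\mu\in\Sigma$.

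Let $i<j\leq p$, and let $V$ be optimal for $i$. The code $Y=C_{V+W}/V$ has dimension at least $j-i$. Its quotients correspond to the subspaces $U$ between $V$ and $V+W$. For such a quotient, the length minus $\mu$ times the dimension is
$$e(U+W)-e(U)\leq e(W)-e(U\cap W)\leq0.$$
Lemmas \ref{ext} and \ref{single} now give
$$\M_j(C)-\M_i(C)\leq\M_{j-i}(Y)\leq\mu^+(j-i)+1,$$
strictly if $\mu\in\Omega$. This argument uses only that $\mu\in\Sigma$ and that $p$ is $\mu$-minimal.

Now let $p'\leq i<j$. If $\mu=m$, all gaps after $p'$ equal $m$ and the claim is clear. Otherwise, Lemma \ref{trace} shows that $p'\leq k'$ and that $k'-p'$ is $(m-\mu)$-minimal for $C^\vee$. The previous paragraph, applied to $C^\vee$, gives the lower bound when $j\leq k'$. The gaps after $k'$ equal $m\geq\mu^-$, so it holds for all $j$.
\end{proof}

The equality cases need one more lemma.

\begin{lem}\label{tight}
Let $\mu\in I$. If a code $Y$ satisfies $\M_j(Y)\geq\mu j$ for $j\leq t$ and $\M_t(Y)\geq\mu^+t+1$, then $\M_j(Y)\geq\mu j$ for all $j$.
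\end{lem}

\begin{proof}
Choose $j\geq1$ with $x=\M_j(Y)/j$ minimal, and suppose $x<\mu$. Then $j>t$. If $V$ is optimal for $j$, the code $Y_V$ is semistable of slope $x$. Since $g(x)<\mu^+\in\Sigma$, Lemma \ref{single} gives $\M_t(Y)\leq\M_t(Y_V)\leq\lceil\mu^+t\rceil$, a contradiction.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(iii)]
Suppose that $w$ occurs in $C$ at $r$ and at $r'\geq r+T$. Apply Proposition \ref{local} at the index $r+T$. The first occurrence gives the upper bounds in (\ref{main}), and the second gives the lower bounds. If $\mu\in\Omega$, they are strict and we are done.

Let $\mu\in I$, and let $l$ be both steep and flat, say
$$s_{l+t}-s_l=\mu^+t+1,\qquad s_l-s_{l-t'}=\mu^-t'-1.$$
Comparing with (\ref{main}) for the pairs $(l+j,l+t)$ and $(l-t',l-j)$, we get
$$s_{l+j}-s_l\geq\mu^+j\quad(j\leq t),\qquad s_l-s_{l-j}\leq\mu^-j\quad(j\leq t').$$
Put $\rho=r+l$, and let $V$ be optimal for $\rho$. By Lemma \ref{ext}, $\M_j(C/V)\geq s_{l+j}-s_l$ for $j\leq t$. Lemma \ref{tight} then gives
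$$\M_j(C/V)\geq\mu j\qquad\text{for all }j.$$

The code $A=C_V$ has $\M_\rho(A)=\M_\rho(C)$ and $\M_{\rho-j}(A)\geq\M_{\rho-j}(C)$. Its last gap is thus at most $\mu^-<m$. By Lemma \ref{trace},
$$\M_j(A^\vee)=mj-\M_\rho(C)+\M_{\rho-j}(A),$$
and this is at least $mj-(s_l-s_{l-j})$ for $j\leq t'$. So Lemma \ref{tight} applies to $A^\vee$, with $m-\mu$ and $t'$. It gives
$$\M_{\rho-j}(A)\geq\M_\rho(C)-\mu j\qquad\text{for all }j.$$
By Lemma \ref{ext}, we conclude that $\M_i(C)\geq\M_\rho(C)+\mu(i-\rho)$ for all $i$. Hence $\rho$ is $\mu$-minimal, and $l$ minimizes $s_i-\mu i$.
\end{proof}

\section{Codes with prescribed gaps: proof of (iii)$\Rightarrow$(ii)}

Let $w$ satisfy (iii) with $\mu=b/c$, where $b$ and $c$ are positive integers. Let $l$ minimize $s_i-\mu i$.

If $\mu\in\Omega$, the strict inequalities give $s_i-s_l=\lceil\mu(i-l)\rceil$. So $w$ occurs in a straight code of slope $\mu$ at every position $r\equiv-l\pmod c$, and Proposition \ref{slopes} concludes.

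From now on, $\mu\in I$. Translate the points $(i,s_i)$ so that $(l,s_l)$ becomes the origin. Then take the union of any finite number of translates of this set by widely spaced multiples of $(c,b)$. We obtain points $(i,s_i)$ indexed by a finite set $J\subset\mathbb Z$, with $e_i:=s_i-\mu i\geq0$. It is enough to find a code $C$ and integers $n_0,k_0$ such that
\begin{equation}\label{goal}
\M_{k_0+j}(C)=n_0+s_j\qquad\text{for all }j\in J.
\end{equation}
The code will be a direct sum, in which different sets of summands realize different points.

\subsection{The case $m=4$}

\begin{lem}\label{four}
If $m=4$, there is a stable code with parameters $(2k,k)$ for every odd $k\geq3$.
\end{lem}

\begin{proof}
Let $\Theta$ be a $k\times k$ matrix over $K$ with irreducible characteristic polynomial. As $k$ is odd, $L[\Theta]$ is a field of degree $k$ over $L$. Take $\alpha\in L\setminus\mathbb F_{q^2}$ and $\beta\in\mathbb F_{q^2}\setminus K$, and put $\Phi_i=\alpha^{q^i}+\beta^{q^i}\Theta$ for $0\leq i\leq3$. Let $C\subset L^{2k}$ be the graph of $\Phi_0$. Its Frobenius conjugates are the graphs of the $\Phi_i$. They meet pairwise in $0$, because the $\Phi_i$ are distinct elements of a field.

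Let $D\subset C$ have dimension $r\geq1$. Let $D_i$ be its conjugates, and $U_i\subset L^k$ their first projections. If $V$ is the support of $D$, then $V_L$ contains every $D_i$, so $\wt(D)\geq2r$. Suppose that equality holds. Then $D_1\subset D_0\oplus D_j$ for $j=2,3$, which gives
$$(\Phi_1-\Phi_j)U_1=(\Phi_0-\Phi_j)U_0.$$
Since $\Phi_0-\Phi_2$ and $\Phi_1-\Phi_3$ are nonzero scalars, $U_0$ is invariant under $(\Phi_1-\Phi_2)(\Phi_0-\Phi_3)$. This is a polynomial of degree $2$ in $\Theta$, so it generates $L[\Theta]$, whose degree is odd. Hence $U_0=L^k$ and $D=C$.
\end{proof}

Here $\mu=\mu^\pm=2$, and (\ref{main}) gives $e_i\in\{0,1\}$. Choose an odd $u\geq3$ larger than the diameter of $J$, and then a large $k_0$. Let $C$ be the direct sum of the following codes from Lemma \ref{four}: one of dimension $u$ and, for each $i\in J$ with $e_i=0$, one of dimension $k_0+i$ or $k_0+i-u$, whichever is odd.

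By Lemmas \ref{ext} and \ref{single}, $\M_r(C)=2r$ if $r$ is the total dimension of some set of summands, and $\M_r(C)=2r+1$ otherwise. For $r=k_0+j$ with $j\in J$, such a set contains exactly one large summand. If it is the one attached to $i$, then $j\equiv i\pmod u$, so $j=i$. Thus such a set exists exactly when $e_j=0$. This proves (\ref{goal}) with $n_0=2k_0$.

\subsection{The case $m\geq5$}

Now $\mu^-<\mu<\mu^+$. Since the translates are widely spaced, (\ref{main}) holds strictly for indices in different translates. So (\ref{main}) holds on $J$, and $e_i=0$ whenever $i\in J$ is both steep and flat. The summands are supplied by the next lemma.

\begin{lem}\label{random}
Let $n_1,k_1\in\mathbb Z$, let $\varepsilon=n_1-\mu k_1$, and let $h>0$. For every sufficiently large integer $R$, and then every sufficiently large integer $N$, there is a code with parameters $(n,k)=N(b,c)+(n_1,k_1)$ such that:
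\begin{enumerate}
\item[(a)] $\M_r\geq\mu r+h$ for $R<r<k-R$;
\item[(b)] $\M_t\geq\mu^+t$ for $0\leq t\leq R$, strictly if $t\geq1$ and $\varepsilon\geq0$;
\item[(c)] $\M_{k-t}\geq n-\mu^-t$ for $0\leq t\leq R$, strictly if $t\geq1$ and $\varepsilon\leq0$.
\end{enumerate}
\end{lem}

We postpone its proof and deduce (\ref{goal}).

\begin{proof}[End of the proof of Theorem \ref{t1}]
Choose distinct powers of two $p_i$, for $i\in J$, and an integer $H>\sum p_i$. To each $i\in J$ we attach two codes $Y_i$ and $Z_i$, with the following parameters:
$$\begin{array}{c|cc}
 & Y_i & Z_i\\ \hline
i\text{ flat} & Np_i(b,c)-(s_i,i) & N(H+p_i)(b,c)\\
i\text{ not flat} & Np_i(b,c) & N(H+p_i)(b,c)+(s_i,i)
\end{array}$$
For any one $X$ of these codes, with parameters $(n_X,k_X)$, the number $\varepsilon_X=n_X-\mu k_X$ does not depend on $N$. We take all of them from Lemma \ref{random}, with a common $h>2\sum_X|\varepsilon_X|$, a common $R$, and $N$ large. Let $C$ be their direct sum.

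Let $S_i$ consist of $Z_i$ and of all $Y_{i'}$ with $i'\neq i$. The total parameters of $S_i$ are $(n_0+s_i,k_0+i)$, where $(n_0,k_0)$ does not depend on $i$. Hence $\M_{k_0+j}(C)\leq n_0+s_j$ for $j\in J$. Every $Y_i$ has $\varepsilon\leq0$ and every $Z_i$ has $\varepsilon\geq0$. Moreover:
\begin{itemize}
\item if $i$ is flat, then $\varepsilon_{Z_i}=0$, so all members of $S_i$ have $\varepsilon\leq0$;
\item if $i$ is steep, then either $i$ is not flat or $e_i=0$. In both cases $\varepsilon_{Y_i}=0$, so all summands outside $S_i$ have $\varepsilon\geq0$.
\end{itemize}

Fix $j\in J$. By Lemma \ref{ext}, we can write $\M_{k_0+j}(C)=\sum_X\M_{r_X}(X)$ with $\sum_X r_X=k_0+j$. Each number $\M_{r_X}(X)-\mu r_X$ is at least $-|\varepsilon_X|$, by (a), (b) and (c). Their sum is at most $\sum_{X\in S_j}\varepsilon_X$. So each of them is smaller than $h$, and (a) shows that $r_X\leq R$ or $r_X\geq k_X-R$.

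Let $S$ be the set of summands of the second kind. Call $p_i$ the size of $Y_i$, and $H+p_i$ that of $Z_i$. For $N$ large, comparing the coefficients of $N$ in $\sum r_X=k_0+j$ shows that $S$ has total size $H+\sum p_i$. Thus $S$ contains exactly one code $Z_i$. By uniqueness of binary expansions, $S=S_i$.

Put $u=\sum_{X\notin S}r_X$ and $v=\sum_{X\in S}(k_X-r_X)$, so that $u-v=j-i$. From (b) and (c), and then from (\ref{main}), we get
$$\M_{k_0+j}(C)-n_0\ \geq\ s_i+\mu^+u-\mu^-v\ \geq\ s_j-1.$$
Since $\mu^+>\mu^-$, the second inequality can be an equality in only two cases: $u>v=0$ with $i$ steep, or $v>u=0$ with $i$ flat. In the first case, the strict form of (b) makes the first inequality strict. In the second case, the strict form of (c) does. Hence $\M_{k_0+j}(C)>n_0+s_j-1$, and (\ref{goal}) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{random}]
Let $C$ be a uniformly random $k$-dimensional subspace of $E_L$, where $\dim E=n$. We call an event \emph{likely} if its probability tends to $1$ as $N\to\infty$.

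\medskip\noindent\emph{Step 1: the weak inequalities.}
A given $r$-dimensional subspace lies in $C$ with probability at most $q^{-mr(n-k)}$. The space $E$ has at most $4q^{d(n-d)}$ subspaces $V$ of dimension $d$, and each $V_L$ has at most $4q^{mr(d-r)}$ subspaces of dimension $r$. Therefore, for $r\leq d\leq n$,
$$\Pr(\M_r(C)\leq d)\leq16\,q^{\psi(d,r)},\qquad\psi(d,r)=d(n-d)-mr(n-k-d+r).$$
For $d=\lfloor\mu r+h\rfloor$, we have
$$\psi(d,r)=(\mu^2-m\mu+m)\,r(k-r)+O(k),$$
uniformly in $r$, and the coefficient of $r(k-r)$ is negative. If $R$ is large, this is at most $-k$ for $R<r<k-R$. So (a) is likely. For fixed $d$ and $t$, we have
$$\psi(d,t)=n(d-\mu^+t)+O(1),\qquad\psi(n-d,k-t)=-k(m-\mu)(d-\mu^-t)+O(1).$$
So the weak inequalities in (b) and (c) are likely for every fixed $t$. In particular, for each fixed $\rho$, the event
$$G_\rho:\qquad\M_t(C)\geq\mu^+t\quad\text{for all }t\leq\rho$$
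is likely.

\medskip\noindent\emph{Step 2: strictness in (b).}
Assume $\varepsilon\geq0$. We show that the event
\begin{equation}\label{strict}
\M_t(C)>\mu^+t\qquad(1\leq t\leq mR)
\end{equation}
has probability bounded away from $0$ for large $N$.

We begin with an observation. Let $Z\subset F_L$ be semistable of slope $\mu^+$ and dimension at most $\rho$. Let $f$ be a morphism from $Z$ to a code whose weights satisfy the inequalities of $G_\rho$. Then $\dim\ker f\geq\mu^+\dim Z_{\ker f}$ and $\dim f(F)\geq\mu^+\dim f(Z)$. The sum of these two inequalities is an equality, so
\begin{equation}\label{schur}
\dim\ker f=\mu^+\dim Z_{\ker f},\qquad\dim f(F)=\mu^+\dim f(Z).
\end{equation}
It follows that a nonzero morphism between stable codes of slope $\mu^+$ is an isomorphism. It also follows that, if $\ker f\neq0$, then $Z_{\ker f}$ is semistable of slope $\mu^+$. It then contains a stable code of that slope: take an optimal subspace for the least $t\geq1$ with $\M_t=\mu^+t$.

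Let $\mathcal Z$ be a set of representatives of the finitely many isomorphism classes of stable codes of slope $\mu^+$ and dimension at most $mR$. For $Z\in\mathcal Z$, the ring $\End(Z)$ is a finite division ring, hence a field. Let $Q_Z$ be its order, and let $x_Z$ be the dimension of $\Hom(Z,C)$ over it. If $G_{mR}$ holds and (\ref{strict}) fails, the least $t$ for which it fails gives a subcode isomorphic to a member of $\mathcal Z$. So it suffices to bound from below the probability that $x=(x_Z)$ is zero.

For a family $a=(a_Z)$ of nonnegative integers, let $Z_a=\bigoplus_Z Z^{\oplus a_Z}\subset F_L$, with parameters $(d,r)$, and let $\rho\geq r$. On $G_\rho$, a morphism from $Z_a$ to $C$ is injective if and only if, for each $Z$, its $a_Z$ components in $\Hom(Z,C)$ are independent over $\End(Z)$. Indeed, a relation gives a nonzero morphism $Z\to Z_a$ with image in the kernel. Conversely, a nonzero kernel contains a stable code of slope $\mu^+$. Its projections to the summands are zero or isomorphisms, and they give a relation. So, on $G_\rho$, the number of injective morphisms is
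$$P_a(x)=\prod_{Z\in\mathcal Z}\ \prod_{i=0}^{a_Z-1}\big(Q_Z^{x_Z}-Q_Z^i\big).$$

There are $(1+o(1))q^{dn}$ injective $K$-linear maps $f:F\to E$, and each is a morphism with probability $(1+o(1))q^{-mr(n-k)}$. Condition on a given $f$ being a morphism, and put $V=f(F)$. As $V$ has bounded dimension and $n-k\to\infty$, it is likely that $C_V=f(Z_a)$. Given this, $C/V$ is uniformly distributed among the codes with parameters $(n-d,k-r)$. By Step 1 for $C/V$ and by Lemma \ref{ext}, $G_\rho$ remains likely under the conditioning. Since $d=\mu^+r$, we have $dn-mr(n-k)=-mr\varepsilon/\mu$. Hence
$$\mathbb E\big[\mathbf 1_{G_\rho}P_a(x)\big]\longrightarrow\prod_Z u_Z^{a_Z},\qquad\text{where }u_Z=q^{-m\varepsilon\dim Z/\mu}\leq1.$$

In particular, the laws of $x$ are tight. Let $y$ be any subsequential limit in law. The function $P_a^2$ is a linear combination of finitely many $P_{a'}$. So for $\rho$ large, the variables $\mathbf 1_{G_\rho}P_a(x)$ have bounded second moments, and $\mathbb E[P_a(y)]=\prod_Z u_Z^{a_Z}$. The $q$-binomial theorem gives
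$$\mathbf 1_{y=0}=\sum_a P_a(y)\prod_Z\frac{(-1)^{a_Z}}{(Q_Z-1)(Q_Z^2-1)\cdots(Q_Z^{a_Z}-1)}.$$
The series of expectations converges absolutely. By Fubini's theorem and Euler's identity,
$$\Pr(y=0)=\prod_Z\sum_{j\geq0}\frac{(-u_Z)^j}{(Q_Z-1)\cdots(Q_Z^j-1)}=\prod_Z\prod_{i\geq1}\big(1-u_ZQ_Z^{-i}\big)>0.$$
This value does not depend on the subsequence, so it is the limit of $\Pr(x=0)$. This proves the claim about (\ref{strict}), and with it the lemma for $\varepsilon>0$.

\medskip\noindent\emph{Step 3: strictness in (c).}
The code $C^\perp$ is also uniformly distributed. The previous steps apply to it, with $\mu$ replaced by $\omega(\mu)$, $\mu^+$ by $m/\mu$, and $\varepsilon$ by $-\varepsilon/(\mu-1)$.

Suppose that $\M_{k-t}(C)=n-\mu^-t$ for some $1\leq t\leq R$. By (\ref{wei}), $C^\perp$ has a subcode of dimension $t'=(\mu^--1)t$ and weight at most $\mu^-t=(m/\mu)t'$. It is therefore enough to ensure that
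\begin{equation}\label{dual}
\M_{t'}(C^\perp)>(m/\mu)\,t'\qquad(1\leq t'\leq mR).
\end{equation}
If $\varepsilon<0$, Step 2 for $C^\perp$ gives (\ref{dual}) with probability bounded away from $0$, and we are done.

If $\varepsilon=0$, we need (\ref{strict}) and (\ref{dual}) together. By Steps 1 and 2, we can choose $C$ satisfying (a), (\ref{strict}), and the weak forms of (c) and (\ref{dual}). Suppose that equality holds in (\ref{dual}) for some $t'$. An optimal subspace gives a semistable code $B\subset C^\perp$ of dimension $t'$ and slope $m/\mu<m$. By Lemma \ref{trace}, the code $Z=B^\vee\cong\Hom_L(B,L)$ is semistable of dimension $t'$ and slope $\mu^+=g(n/k)$. By (\ref{euler}), the source and target of $\delta_{Z,C}$ have the same dimension.

Let $\mathcal N$ be the kernel of the trace on $B$. Then $\delta_{Z,C}$ is identified with the natural map
$$\mathcal N\otimes_KE\longrightarrow B\otimes_L(E_L/C),\qquad z\otimes v\longmapsto z\otimes\bar v.$$
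Since $0\neq B\subset C^\perp$, the formula $z\otimes\bar v\mapsto\Tr\langle z,v\rangle$ defines a nonzero $K$-linear form on the target. It vanishes on the image, because $\Tr\langle z,v\rangle=\langle\Tr z,v\rangle=0$ for $z\in\mathcal N$ and $v\in E$. So $\delta_{Z,C}$ is not surjective, and hence not injective. Let $f$ be a nonzero morphism from $Z$ to $C$. By (\ref{schur}), $f(Z)$ is a nonzero subcode of weight at most $\mu^+\dim f(Z)$, and its dimension is at most $mR$. This contradicts (\ref{strict}).
\end{proof}

We close with a consequence of Proposition \ref{local} that does not mention $\Sigma$. It limits how far the growth of the weights can slow down, between any two places in any code.

\begin{cor}\label{conv}
Let $C$ be a code of dimension $k$, and let $0\leq i<j\leq i'<j'\leq k$. Set
$$A=\frac{\M_j(C)-\M_i(C)-1}{j-i},\qquad B=\frac{\M_{j'}(C)-\M_{i'}(C)+1}{j'-i'}.$$
Then $B>1$ and
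$$A\leq\max\Big(B,\ m-\frac B{B-1}\Big).$$
\end{cor}

\begin{proof}
Monotonicity gives $B>1$. Proposition \ref{local}, at the index $j$, gives $\mu\in\Sigma$ with $A\leq\mu^+$ and $\mu^-\leq B$. If $\mu\in\Omega$, then $A\leq B$. If $\mu\in I$, then $\mu^+=g^2(\mu^-)$ with $\mu^->1$, and $g^2(x)=m-x/(x-1)$ is increasing for $x>1$.
\end{proof}

Equality holds for the Gabidulin codes of length $m$ and dimension $2\leq k\leq m-2$, with $(i,j,i',j')=(0,1,1,k)$.

\end{document}
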